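# Rank Detection and Decomposition of Generic Tensors Have the Same Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that finding the components of a generic third-order tensor is asymptotically no harder than detecting that there are few of them. Let $P$ be any nonzero polynomial of degree $D$ that vanishes on the $n\times n\times n$ tensors of rank $R$. For fixed $\varepsilon>0$ and large $n$, we decompose generic tensors of rank up to $(1-\varepsilon)R$ using $\mathrm{poly}(n,D)$ operations and evaluations of $P$. Nothing is assumed about the form of $P$. Together with a converse, this identifies the threshold for algebraic overcomplete decomposition, including its leading constant, with the reach of algebraic natural proofs for tensor rank. For symmetric tensors of any fixed order we give a reduction that loses only a constant factor.

## 1. Introduction

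Tensor decomposition asks for the summands of
$$T=\sum_{i=1}^r a_i\otimes b_i\otimes c_i,\qquad a_i,b_i,c_i\in\mathbb C^n .$$
It is the computational step of the method of moments for multi-view mixtures, topic models and hidden Markov models, where $r$ counts the latent states [2]. Generic components are determined by $T$ up to rank of order $n^2$ [4], but the best polynomial-time algorithm for them stops at $(2-\varepsilon)n$ [17].

A seemingly easier task is *rank detection*: count the latent states without finding them. For example, Persu [25] solved detection up to rank $3n/2$ and left decomposition open even at rank $(1+\varepsilon)n$. Three questions arise:

- *Does every rank test reveal the components?*
- *Does every decomposition method give a rank test?*
- *What happens at higher order?*

We answer them for algebraic algorithms in exact arithmetic. A *test for rank $R$* is a nonzero polynomial that vanishes on all tensors of rank at most $R$. Tests of polynomial degree and circuit size are the algebraic natural proofs of [11, 13].

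### 1.1. Results

**Does every rank test reveal the components?** Yes, with an asymptotically negligible loss in rank. Black-box access to a test for rank $R$ suffices to decompose generic tensors of rank up to $(1-\varepsilon)R$ (Theorem 8). Thus an efficient test for rank $2.01n$ would give an efficient algorithm for rank $2.009n$. In the other direction, if the constant $2$ of [17] is optimal for decomposition, then no algebraic natural proof certifies rank above $(2+\varepsilon)n$.

**Does every decomposition method give a rank test?** Yes, when the method consists of an arithmetic circuit followed by one root-finding step (Theorem 9). The two problems therefore have the same threshold (Corollary 10). We do not determine its value.

**What happens at higher order?** For symmetric tensors of any fixed order, the reduction loses at most a constant factor in rank (Theorem 20).

### 1.2. Tools and themes

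**Reading equations off a gradient.** Pad $T$ with known random components until it has rank $R$. The gradient of the test at the padded tensor gives bilinear equations satisfied by all pairs $(a_i,b_i)$. We call such gradients *stresses*. The main work is to show that random paddings produce *all* these equations.

**Exchanging hidden and known components.** A test sees only the sum of the components. So a spurious solution attached to $r$ components recurs for every $r$-subset of the $R$ components, and all these solutions must fit in dimension $n^2$. This forces their number to grow almost polynomially as components are added.

**Using symmetry.** Polynomial growth lets us describe the spurious solutions through single components and pairs, whose stabilizers are large enough to rule them out. If one can afford to lose a multiple of $n$ in rank, single components suffice. At rank $\Theta(n)$ such a loss is too large, and the pairs must be treated as well.

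### 1.3. Context and novelty

Simultaneous diagonalization decomposes generic tensors of rank at most $n$ [19]. Koiran reached $4n/3$ [16]. Kothari, Moitra and Wein [17] reached $(2-\varepsilon)n$ by analyzing the Koszul–Young flattenings of [18], which had earlier been used for decomposition in [24]. They treat detection as a separate and in general easier task. Random components can be recovered up to rank about $n^{3/2}$ [22], by methods that rely on near-orthogonality.

In the Boolean setting, natural proofs imply improper learning [5]. Garg, Kayal and Saha [12] turn arithmetic lower bounds into proper learning algorithms, provided the lower bound comes from linear maps that satisfy direct-sum and uniqueness conditions. Linear methods cannot certify superlinear rank [10], and nonlinear tests are now being developed [9]. We know of no earlier reduction that applies to an arbitrary test.

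Several of our tools are borrowed. Király, Theran and Tomioka [15] show, for matrix completion, that the gradient of a vanishing polynomial is a stress and that stresses constrain the unknown factors linearly; see also Connelly [8]. Lemma 6 is the stationarity argument of Ådlandsvik [1], in the form developed by Blomenhofer and Casarotti [3]. The systems of Section 4 are truncated, equivariant versions of FI-modules [6, 7] and their semilinear analogues [23].

### 1.4. Organization

Section 2 defines tests and stresses. Section 3 states the closure theorem and derives the reductions from it. Section 4 develops the tools for its proof, which occupies Section 5. Section 6 treats higher order. The Appendix contains two lemmas on small representations.

## 2. Background and setup

Let $A,B,C$ be copies of $\mathbb C^n$, and put
$$\mathbb T=A\otimes B\otimes C,\qquad \mathbb U=A\otimes B,\qquad G=\mathrm{SL}(A)\times \mathrm{SL}(B)\times \mathrm{SL}(C).$$
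The group $G$ acts transitively on the set $X$ of rank-one tensors, whose elements we call *points*. For a point $a\otimes b\otimes c$, let $\ell(a\otimes b\otimes c)\subset\mathbb U$ be the line spanned by $a\otimes b$. For a tuple $x\in X^s$, write $\Sigma x$ for its sum, $L(x)=\sum_i\ell(x_i)$, and $x_{-i}$ for the tuple with $x_i$ removed.

### 2.1. Rank tests

**Definition 1.** A *test for rank $R$* is a nonzero polynomial on $\mathbb T$ that vanishes on $\sigma_R$, the Zariski closure of $\{\Sigma x:x\in X^R\}$.

**Remark 2.** Algebraic rank detectors contain tests. Suppose a finite program branches on the signs of polynomials in a real tensor, and is correct for almost all components at ranks $R$ and $R+1$. Follow its path on a generic tensor of rank $R$. Some nonzero polynomial on this path vanishes at that tensor, since otherwise all nearby tensors, including those of rank $R+1$, would follow the same path. That polynomial is a test.

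**Lemma 3.** *From a black box for a test of degree at most $D$ one obtains, with probability one, a test whose gradient is not identically zero on $\sigma_R$. Each evaluation of it costs $D+1$ calls.*

*Proof.* Let $m\geq1$ be the least order of a partial derivative of $P$ that does not vanish on $\sigma_R$. For generic $T_0\in\sigma_R$ and $T_1\in\mathbb T$, the polynomial $s\mapsto P(T_0+sT_1)$ vanishes to order exactly $m$ at zero. Take $\partial_{T_1}^{m-1}P$. Both $m$ and this derivative are computed by interpolation. ∎

From now on $P$ is a test with this property.

### 2.2. Stresses

**Definition 4.** Let $x\in X^s$ with $s\le R$. A *stress* of $x$ is the differential of $P\circ g$ at $\Sigma x+\Sigma y$, for some $g\in G$ and $y\in X^{R-s}$. The *closure* of $x$ is
$$U(x)=\{u\in\mathbb U: S(u\otimes c)=0\text{ for all stresses }S\text{ of }x\text{ and all }c\in C\}.$$

**Lemma 5.** *The closure has the following properties.*

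1. *It depends only on $s$ and $\Sigma x$, and $U(gx)=gU(x)$.*
2. *$L(x)\subseteq U(x)\subseteq U(x,y)$.*
3. *If $u\in U(x,y)$ for a dense set of tuples $y$, then $u\in U(x)$.*
4. *$U(x)\ne\mathbb U$ for generic $x$. In particular, $R<n^2$.*

*Proof.* Part 1 follows from the chain rule. The polynomial $P\circ g$ vanishes on $\sigma_R$, and differentiating with respect to $c_i$ gives $S(a_i\otimes b_i\otimes c)=0$. The stresses of $(x,y)$ are among those of $x$ and depend polynomially on $y$. This proves parts 2 and 3. A generic tuple has a nonzero stress, and $n^2$ generic lines $\ell(x_i)$ span $\mathbb U$. This proves part 4. ∎

### 2.3. Genericity

A statement is *generic* if it holds on a dense Zariski-open set. Our parameter spaces are irreducible and their real points are dense, so generic statements hold with probability one under any real or complex density. Since $U(x)$ is the kernel of a matrix with polynomial entries, it generically forms a vector bundle.

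**Lemma 6.** *Let $y\mapsto Q_y$ be a rational family of $d$-dimensional subspaces of a vector space $Q$, with irreducible parameter space. Let $d_j$ be the generic dimension of*
$$(Q_{y_1}+\dots+Q_{y_j})/(Q_{y_1}+\dots+Q_{y_{j-1}}).$$

1. *Suppose no fixed nonzero vector lies in the generic sum of $m$ of the subspaces. Then for $j\le m+1$, either $d_j=d$ or $d_j\ge m+2-j$.*
2. *Suppose the $Q_y$ are the translates of one subspace of an irreducible module $Q$. Then $t$ generic translates are independent whenever $(t+d)d\le\dim Q$.*

*Proof.* The intersection $I=Q_y\cap(Q_{y_1}+\dots+Q_{y_{j-1}})$ has generic dimension $d-d_j$, so $d_j$ is nonincreasing. Suppose $d_{j+1}=d_j$ with $j\le m+1$. Then adding a generic summand does not change $I$. By symmetry, neither does replacing one $y_i$ by a new generic point. After $j-1$ replacements, $I$ lies in a sum with entirely new parameters. Hence $I=0$ and $d_j=d$. So $d_j<d$ implies $d_j>d_{j+1}>\dots>d_{m+2}\ge0$, which proves part 1.

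For part 2 we may assume $d\ge1$. Take $m=t+d-1$. The vectors lying in the generic sum of $m$ translates form a proper submodule, which is zero. Part 1 gives $d_t=d$. ∎

## 3. Tests and decompositions

This section answers the first two questions, given the following closure theorem.

### 3.1. The two thresholds

**Theorem 7.** *For every $\varepsilon>0$ there is $n_0$ such that the following holds. If $n\ge n_0$, $R\ge(2+\varepsilon)n$ and $r\le(1-\varepsilon)R$, then $U(x)=L(x)$ for generic $x\in X^r$.*

The bound $n_0$ does not depend on $P$ or its degree. The proof is deferred to Section 5.

**Theorem 8.** *Under the hypotheses of Theorem 7, Algorithm 1 recovers the components of a generic tensor of rank $r$ with probability one. Given any test for rank $R$ of degree at most $D$, it uses $O(n^5D^2)$ evaluations of the test, $\mathrm{poly}(n,D)$ arithmetic operations, and one eigendecomposition.*

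If $R<(2+\varepsilon)n$, then $(1-\varepsilon)R<(2-\varepsilon)n$. Generic tensors of such rank are decomposed in polynomial time by [17], with no test. So rank $(1-\varepsilon)R$ is attained for every $R$.

For the converse, define a *decomposition circuit* for rank $r$ as an arithmetic circuit with input $T$ that computes the coefficients of two polynomials in $z$: a scalar $f(T;z)$ of degree $r$, and a tensor $Y(T;z)$ of degree less than $r$. For generic $T$ of rank $r$, we require that $f$ has $r$ distinct roots and that the values of $Y$ at these roots are nonzero multiples of the $r$ components. Circuits may be nonuniform. A family is *efficient* if its size and degree are polynomial in $n$.

**Theorem 9.** *If $\sigma_r\neq\mathbb T$, efficient decomposition circuits for rank $r$ yield efficient tests for rank $r$.*

**Corollary 10.** *Let $\liminf R(n)/n>2$ and $\sigma_{R(n)}\ne\mathbb T$. The following are equivalent.*

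1. *For every $\varepsilon\in(0,1)$ there are efficient tests for rank $\lfloor(1-\varepsilon)R(n)\rfloor$, for all large $n$.*
2. *For every $\varepsilon\in(0,1)$ there are efficient decomposition circuits for that rank, for all large $n$.*

### 3.2. Computing the decomposition

> **Algorithm 1.** Decomposition from a rank test.
>
> *Input:* a tensor $T$ of rank $r$, the numbers $r,R,D$, and a black box for the test.
> *Output:* the components of $T$.
>
> 1. Replace the test by the derivative given by Lemma 3.
> 2. Draw $n^2$ random pairs $(y,g)\in X^{R-r}\times G$ and compute the corresponding stresses by interpolation.
> 3. Compute the space $U_{AB}$ of all $u\in A\otimes B$ such that these stresses kill $u\otimes C$. Compute $U_{BC}$ in the same way.
> 4. Compute $\mathcal K=(U_{AB}\otimes C)\cap(A\otimes U_{BC})$.
> 5. Draw random $\gamma,\gamma'\in C^*$, and let $\Gamma,\Gamma':\mathcal K\to U_{AB}$ be the contractions with them.
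> 6. Return the projections of $T$ onto the eigenspaces of $\Gamma^{-1}\Gamma'$.

### 3.3. Proofs

**Proof of Theorem 8.** Let $T=\Sigma x$. As long as the sampled equations cut out more than $U(x)$, a further random stress lowers the dimension with probability one. By Theorem 7, $U_{AB}$ is therefore spanned by the $a_i\otimes b_i$. Likewise $U_{BC}$ is spanned by the $b_i\otimes c_i$.

For $n\ne3$, the generic rank in $\mathbb T$ is $\lceil n^3/(3n-2)\rceil$ [20], so $r\le n^2/3+O(n)$. By Lemma 6(2), the subspaces $a_i\otimes b_i\otimes C+A\otimes b_i\otimes c_i$, each of dimension $2n-1$, are independent. An equation
$$\sum_i a_i\otimes b_i\otimes c_i'=\sum_i a_i'\otimes b_i\otimes c_i$$
thus holds term by term. So $\mathcal K$ has basis $x_1,\dots,x_r$. In this basis $\Gamma^{-1}\Gamma'$ is diagonal, with distinct entries $\gamma'(c_i)/\gamma(c_i)$. Step 6 returns the $x_i$. Each stress costs $O(n^3D^2)$ calls. ∎

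**Proof of Theorem 9.** Consider two families of polynomials in $T$:

- the coefficients of the pseudo-remainders, modulo $f$, of the $2\times2$ minors of the three flattenings of $Y$;
- the minors of order $r+1$ of the matrix whose columns are $T$ and the $r$ coefficients of $Y$.

Each has an efficient circuit and vanishes on $\sigma_r$. Suppose all are identically zero. For generic $T\in\mathbb T$, the polynomial $f$ has $r$ distinct roots and the coefficients of $Y$ are independent, because these open conditions hold at some tensor of rank $r$. The values of $Y$ at the roots then have rank one and span a space containing $T$. This contradicts $\sigma_r\ne\mathbb T$. ∎

**Proof of Corollary 10.** Theorem 9 gives one direction. For the other, apply Theorem 8 with a sufficiently small parameter, and fix generic values for its random choices and pivots. The linear algebra becomes a bounded number of applications of Cramer's rule. In the resulting coordinates, take $f=\det(z\Gamma-\Gamma')$ and $Y=\operatorname{adj}(z\Gamma-\Gamma')\,\Gamma T$. ∎

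## 4. Systems on tuples

We now study how vector spaces attached to tuples change when a point is added.

### 4.1. Definitions

Let $H$ be $G$, or the stabilizer of one or two generic points, called *marked* points. In each case $H$ has a dense orbit in $X$.

A *system* $M$ on the *window* $[p,q]$ assigns a vector space $M(x)$ to generic $x\in X^s$, for each *level* $p\le s\le q$. It also has transition maps $M(x)\to M(x')$ for subtuples $x\subset x'$. Precisely, each level is an $H\times S_s$-equivariant algebraic vector bundle on an invariant dense open set. The transitions are generically defined equivariant bundle maps, compatible with composition.

After shrinking the open sets, kernels, images and cokernels of morphisms are again systems. Every finite-dimensional algebraic $H$-module gives a constant system. Marking a further point $y$ gives the systems
$$K_yM(x)=\ker\big(M(x)\to M(x,y)\big),\qquad \Delta_yM(x)=\operatorname{coker}\big(M(x)\to M(x,y)\big)$$
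for the stabilizer $H_y$. Constructions for one $y$ are transported to the others by $H$, so we often omit the subscript. By the snake lemma, an exact sequence $0\to M_1\to M_2\to M_3\to0$ gives
$$0\to KM_1\to KM_2\to KM_3\to\Delta M_1\to\Delta M_2\to\Delta M_3\to0.\tag{1}$$

A system is *injective*, *surjective* or *bijective* if its transitions are. It is *separated* if, for generic $x$, every nonzero vector of $M(x)$ has nonzero image in $M(x,z)$ for generic tuples $z$ within the window. Separatedness passes to subsystems and to smaller windows. By Lemma 5, $\mathbb U/U$ is surjective and separated on $[0,R]$.

### 4.2. Finding and using a plateau

**Lemma 11.** *Let $M$ be surjective and separated on $[p,q]$, of dimension at most $N$. Put $w=\lfloor\sqrt N\rfloor+2$. At levels $s\le q-2w$, the system $KM$ is injective and has dimension at most $N/(q-s-w)<w$. Any $2w+1$ consecutive such levels contain three consecutive levels on which $KM$ is bijective.*

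*Proof.* Apply Lemma 6(1) to the subspaces $K_yM(x)\subseteq M(x)$, with $m=q-s$ and $j=m-w\ge w$. Separatedness gives its hypothesis. If $d_j<d$, then $d_1+\dots+d_j\ge w(w+2)>N$, which is impossible. So $j$ generic kernels are independent, and the dimension bound follows.

The map $K_yM(x)\to K_yM(x,z)$ has kernel $K_yM(x)\cap K_zM(x)=0$. Hence the dimensions of $KM$ are nondecreasing. They take at most $w$ values, which proves the last claim. ∎

**Lemma 12.** *A bijective system on at least three levels is isomorphic to a constant system. Morphisms between such systems come from maps of $H$-modules.*

*Proof.* This is a descent argument. Let $p$ be the lowest level. If $x,x'\in X^p$ differ in one position, the maps to their union give an isomorphism $M(x)\to M(x')$, which we call an *exchange*. Exchanges in different positions commute, and two successive exchanges in one position compose to a single exchange. Both facts hold because the tuples involved lie in one tuple of length $p+2$.

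Exchanging all positions in turn therefore gives isomorphisms $\tau_{x',x}$, rational in $(x,x')$, with $\tau_{x'',x'}\tau_{x',x}=\tau_{x'',x}$. Let $\Pi$ be the space of rational sections $f$ with $f(x')=\tau_{x',x}f(x)$. Such a section is determined by its value at a generic $z$, and every $m\in M(z)$ gives the section $x\mapsto\tau_{x,z}m$. So evaluation $\mathrm{ev}_x:\Pi\to M(x)$ is defined and bijective on a dense open set.

The group $H$ acts on $\Pi$ and preserves this set. The action of $h$ equals $\mathrm{ev}_{hx}^{-1}\circ h\circ\mathrm{ev}_x$, so it is algebraic. The sections in $\Pi$ respect single exchanges. They also respect permutations, since a transposition is three exchanges through a spare point. For a longer tuple, identify $M(x)$ with $\Pi$ through any subtuple of length $p$; two choices are linked by exchanges. Finally, morphisms commute with exchanges, so they map these spaces of sections to one another. ∎

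**Lemma 13.** *Let $M$ be surjective on $[p-1,q]$, with $q\ge p+2$, and let $KM$ be bijective. Then there are an $H$-module $\Pi$ and an equivariant family of subspaces $E(y)\subseteq\Pi$, of dimension $\dim KM$, such that on $[p,q]$*
$$M(x)\cong\Pi\Big/\bigoplus_iE(x_i).$$
*Every morphism from a constant system to $M$ lifts to $\Pi$.*

*Proof.* Let $\Pi(x)$ consist of the families $(m_i)\in\bigoplus_iM(x_{-i})$ whose members have a common image $m\in M(x)$. There is an exact sequence
$$0\to\bigoplus_iK_{x_i}M(x_{-i})\to\Pi(x)\to M(x)\to0.$$
Define $\Pi(x)\to\Pi(x,y)$ by sending each $m_i$ to $M(x_{-i},y)$ and using $m$ as the new member. This map is injective because $KM$ is injective. It is bijective because adding a point lowers $\dim M$ by $\dim KM$ and adds one summand of that dimension.

By Lemma 12, $\Pi(x)$ is constant. By the same lemma with $x_i$ marked, the image of the $i$-th summand depends only on $x_i$. A vector of a constant system lifts to the family of its images in the $M(x_{-i})$. ∎

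**Corollary 14.** *Let $N=\dim\mathbb U$, $w=\lfloor\sqrt N\rfloor+2$ and $r+4w\le R$. There are a level $t\in[r,r+2w]$ and an equivariant family $\beta(y)\subseteq\mathbb U$, with $\dim\beta\le N/(R-t-w)$, such that $U(x)\subseteq\sum_i\beta(x_i)$ for generic $x\in X^t$.*

*Proof.* Apply Lemmas 11 and 13 to $\mathbb U/U$. The lift $\iota:\mathbb U\to\Pi$ is nonzero, hence injective because $\mathbb U$ is irreducible. It maps $U(x)$ into $\bigoplus_iE(x_i)$. By complete reducibility, $\iota$ has an equivariant left inverse $\pi$. Put $\beta=\pi(E)$. ∎

## 5. Proof of the closure theorem

It suffices to find a level $t\in[r,R]$ such that, generically,
$$U(x_1,\dots,x_r)\subseteq L(x_1,\dots,x_t).\tag{2}$$
Indeed, $t+1\le n^2$ generic lines $\ell(x_i)$ are independent. Replacing $x_i$ by a new generic point, for $i>r$, shows that no vector on the left has a component along $\ell(x_i)$.

Suppose first that $\varepsilon R\ge5n$. Corollary 14 applies and gives $\dim\beta\le n^2/(n+2)<n-1$. By Lemma A.1(1), the subgroup fixing the vectors $a,b,c$ acts trivially on $\beta(a\otimes b\otimes c)$. Its only fixed vectors in $\mathbb U$ are the multiples of $a\otimes b$, so (2) holds.

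For the rest of the section, $R=O(n)$. A window is *long* if its length is $\Omega(n)$. Implied constants depend only on $\varepsilon$, and $n$ is large. We shrink windows a bounded number of times, and discard boundedly many end levels without comment.

### 5.1. Systems of linear size

In the next three lemmas, $M$ is a separated system with one marked point, on a long window contained in $(n,R]$.

**Lemma 15.** *If $M$ is surjective and has dimension $O(n)$, then it is bijective except on the last $O(\sqrt n)$ levels.*

*Proof.* Lemma 11 gives three levels, within $O(\sqrt n)$ of the top, on which $KM$ is bijective of dimension $\kappa=O(\sqrt n)$. Lemma 13 gives a module $\Pi$ of dimension $O(n^{3/2})$ in which more than $n$ generic subspaces $E(z)$ are independent.

If $\kappa>0$, Lemma A.1 gives nonzero vectors $f(z)\in E(z)$ that together span at most $n$ dimensions. This is a contradiction, so $\kappa=0$. Since $KM$ is injective, it vanishes at all lower levels too. ∎

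The subsystem *generated at level $p$* assigns to $x$ the sum of the images of $M(x_I)$ over all subtuples $x_I$ of length $p$.

**Lemma 16.** *Suppose the dimensions of $M$, summed over all levels, are at most $n^2$. Let $M'$ be the subsystem generated at the lowest level. On some long subwindow, $M'$ is injective, $\Delta M'$ is bijective of dimension $O(1)$, and the natural sequence*
$$0\to M_0(x)\to M'(x)\to\bigoplus_i\Delta_{x_i}M'(x_{-i})\to F(x)\to0\tag{3}$$
*has kernel $M_0$ and cokernel $F$ that are bijective of dimension $O(n)$.*

*Proof.* Let the window be $[p,q]$. By averaging, choose levels $s_1,s_2$ at which $\dim M=O(n)$, such that $s_1-p$, $s_2-s_1$ and $q-s_2$ are all $\Omega(n)$.

Take $x$ of length $s_1$ and a subtuple $x^\circ$ of length $p-2$. The pairs $i,j$ outside $x^\circ$ give $\Omega(n^2)$ images of spaces $M(x^\circ,x_i,x_j)$ in $M(x)$. One of these images lies in the sum of the others. Every other pair omits $i$ or $j$, so this image lies in
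$$\operatorname{im}M'(x_{-i})+\operatorname{im}M'(x_{-j}).$$
By symmetry, the same holds for every subtuple of length $p$ and any two of its points. Hence, at all levels from $s_1$ on, $M'(x)$ equals the displayed sum for all $i\ne j$. This says that $\Delta M'$ is surjective.

Now take $x$ of length $s_2$ and a subtuple $x^\circ$ of length $s_1$. For $x_i$ outside $x^\circ$, the space $M'(x^\circ,x_i)$ maps onto $\Delta_{x_i}M'(x_{-i})$. It maps to zero in the corresponding space for every other point outside $x^\circ$. Therefore
$$(s_2-s_1)\dim\Delta_{x_i}M'(x_{-i})\le\dim M(x)=O(n).$$
From level $s_2$ on, $\dim\Delta M'$ is thus bounded and nonincreasing. So $\Delta M'$ is bijective on a long subwindow, where also $\dim M'=O(n)$.

On this subwindow, let $\mathcal S$ be the direct sum in (3) and $\overline M$ the image of $M'$ in it. The system $\mathcal S$ is injective. The composite $\Delta M'\to\Delta\overline M\to\Delta\mathcal S$ is bijective and its first map is onto, so both maps are bijective. Two applications of (1) give
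$$KF=\Delta F=0,\qquad \Delta M_0=0,\qquad KM_0=KM'.$$
Since $M_0$ is separated, Lemma 15 finishes the proof. ∎

**Lemma 17.** *Under the hypothesis of Lemma 16, $M$ is injective on the first half of its window.*

*Proof.* Suppose a nonzero $m\in M(x)$ maps to zero in $M(x,y)$. Apply Lemma 16 starting at the level of $x$, and choose generic $z$ so that $(x,z)$ lies in the resulting subwindow. By separatedness, $m$ has nonzero image in $M'(x,z)$. That image maps to zero in $M'(x,z,y)$, contradicting injectivity. ∎

### 5.2. A presentation of the closure

Let $r_0=\max(r,2n+30)$. The window $[r_0,R-1]$ is long. The system $Q=\Delta U$ is separated, being a subsystem of $\mathbb U/U$, and its dimensions sum to at most $n^2$. By Lemma 17, we may halve the window and assume that $Q$ is injective.

Let $Q'\subseteq Q$ be generated at level $r_0$, and pass to the subwindow given by Lemma 16. Write $Q_0$ and $F$ for the kernel and cokernel in (3) for $Q'$. A subscript $y$ will indicate the marked point. Define
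$$\widetilde U(x)=\{u\in U(x):\text{ for each }i,\text{ the class of }u\text{ in }Q_{x_i}(x_{-i})\text{ lies in }Q'_{x_i}(x_{-i})\}.$$
This is a subsystem of $U$. It contains $U(x_I)$ for every subtuple of length $r_0+1$. To prove (2), it is therefore enough to show that $\widetilde U\subseteq L$ at some level.

**Lemma 18.** *On a long subwindow, $\Delta\widetilde U=Q'$.*

*Proof.* We first show that $Q/Q'$ is separated. Suppose $m\in Q(x)$ has image in $Q'(x,z,y)$ for a generic tuple $z$ and a generic point $y$. For another generic point $y'$, its image in $Q'(x,z,y,y')$ comes from $Q'(x,z,y')$. So its class in $\Delta_yQ'(x,z,y')$ is zero. Since $\Delta Q'$ is bijective, its class in $\Delta_yQ'(x,z)$ is zero. Since $Q$ is injective, the image of $m$ in $Q(x,z)$ lies in $Q'(x,z)$. By induction, $m\in Q'(x)$.

By Lemma 17, $Q/Q'$ is injective on a long subwindow. There $\widetilde U(x,y)\cap U(x)=\widetilde U(x)$, so $\Delta\widetilde U\to Q'$ is injective. It is surjective because $\widetilde U$ contains the spaces $U(x_I)$, whose classes generate $Q'$. ∎

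By Lemma 12, the quotient
$$W(x_i,x_j)=\widetilde U(x)\big/\big(\widetilde U(x_{-i})+\widetilde U(x_{-j})\big)$$
can now be identified with a space that depends only on $x_i$ and $x_j$. It is $\Delta Q'$, so it has dimension $O(1)$. Likewise, $F_y$ and the maps $W(y,z)\to F_y$ from (3) do not depend on the other points. Put
$$\mathcal R(x)=\ker\Big(\bigoplus_{i<j}W(x_i,x_j)\to\bigoplus_iF_{x_i}\Big).$$
This is an injective system of dimension $O(n^2)$. By (3), the natural map sends $\widetilde U$ into $\mathcal R$.

Since $F$ is bijective, an element of $\mathcal R(x,y)$ with no component involving $y$ lies in $\mathcal R(x)$. Thus $\Delta_y\mathcal R$ embeds in the kernel of $\bigoplus_iW(y,x_i)\to F_y$, and this kernel is the image of $Q'_y$. It follows that $\Delta\widetilde U\to\Delta\mathcal R$ is onto, with kernel $Q_0$.

Embed $\widetilde U$ diagonally in $\mathbb U\oplus\mathcal R$, and let $\Phi$ be the quotient. By (1), $\Phi$ is surjective and $K\Phi=Q_0$ is bijective. Lemma 13 gives
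$$\Phi(x)=\Pi/E(x),\qquad E(x)=\bigoplus_iE(x_i),\qquad \dim\Pi=O(n^2).$$
The central elements of $G$ that fix every point act on all these systems by the same scalars as on $\mathbb U$. So Lemma A.2 applies:
$$\Pi=(\mathbb U\otimes N_1)\oplus(C^*\otimes N_2),\qquad E(x)=L(x)\otimes N_0,\tag{4}$$
where $N_0\subseteq N_1$ and $N_2$ carry the trivial action. Finally, $\mathcal R\to\Phi$ is injective, because $\widetilde U\to\mathbb U$ is.

### 5.3. Pairs contribute nothing

**Proposition 19.** *$W=0$.*

*Proof.* Represent points by triples $(a,b,c)$. The torus
$$\Theta=\{(\lambda,\mu,\nu):\lambda\mu\nu=1\}$$
rescales a triple without changing its point. For a character $\chi$ of $\Theta$, define
$$v_\chi(a,b,c)=a,\ b,\ c,\ 1\quad\text{for}\quad\chi=\lambda,\ \mu,\ \nu,\ 1,\ \text{respectively}.$$
For every other character, let $v_\chi$ take values in the zero space.

Suppose $W\neq0$. By Lemma A.1(1), there are characters $\chi,\chi'$ and nonzero vectors $e(y,z)\in W(y,z)$, equivariant in the triples $y,z$, such that
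$$e(\theta y,\theta'z)=\chi(\theta)\chi'(\theta')\,e(y,z).$$

Color the points of a tuple $x$ red and blue. A *red relation* is a formal sum $\rho=\sum_i\rho_i[y_i]$ of red triples with $\sum_i\rho_iv_\chi(y_i)=0$, where $[\theta y]=\chi(\theta)[y]$. Define blue relations $\sigma=\sum_j\sigma_j[z_j]$ in the same way, using $\chi'$. Lemma A.1(2), applied to each $F_{y_i}$ and $F_{z_j}$, shows that
$$\sum_{i,j}\rho_i\sigma_j\,e(y_i,z_j)\in\mathcal R(x).$$
Let $\psi_x(\rho,\sigma)$ be the image of this element in $\Pi/E(x)$. Since $\mathcal R\to\Phi$ is injective,
$$\psi_x(\rho,\sigma)\ne0\quad\text{for generic }x\text{ and nonzero }\rho,\sigma.\tag{5}$$
We contradict (5) by extending $\psi$ to special tuples.

*Step 1: $\psi$ has no poles.* Let $p\geq2n+30$ be the lowest level of the window. Fix $p_1,p_2\ge n+10$ with $p_1+p_2=p+1$. Call a colored tuple in the window *regular* if:

- it has at least $p_1$ red and $p_2$ blue points;
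- its lines $\ell(x_i)$ are independent;
- the red vectors $v_\chi(y_i)$ and the blue vectors $v_{\chi'}(z_j)$ span their respective spaces.

Over the regular tuples, the relation spaces and $\Pi/E(x)$ are vector bundles on a smooth variety. So the polar set of $\psi$ is a union of $G$-stable divisors. Let $\mathcal D$ be an irreducible one.

If forgetting the $i$-th point is not dominant on $\mathcal D$, then $\mathcal D$ is pulled back from the other points. Now $X^2$ has no $G$-stable divisor, since the complement of its dense orbit has codimension $n-1$. Hence forgetting a point is dominant on $\mathcal D$ for at least three indices. Two of them, say $i$ and $j$, have the same color.

For generic $x\in\mathcal D$, the tuples $x_{-i}$, $x_{-j}$ and $x_{-i,-j}$ are generic. The relations of this color omitting $i$, and those omitting $j$, are therefore two distinct hyperplanes in the relation space. Near $x$ they span it, and on each of them $\psi$ is the reduction of a map without poles. So $\psi$ has no pole along $\mathcal D$. By continuity, $\psi$ is equivariant and compatible with adding points on all regular tuples.

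*Step 2: removing the padding.* Call $x^\circ$ *admissible* if it has at most $n+3$ points of each color and becomes regular when padded generically to $p_1$ red and $p_2$ blue points. Let $\rho,\sigma$ be relations on $x^\circ$. Let $x$ be a generic padding with more than $p_1$ red and more than $p_2$ blue points.

As $i$ ranges over the padding points, the values $\psi_{x_{-i}}(\rho,\sigma)$ agree modulo $E(x)$. The $E(x_i)$ are independent, so a unique
$$\psi^\circ(\rho,\sigma)\in\Pi/E(x^\circ)$$
reduces to all of them. It is unchanged by adding a padding point, hence by exchanging one. So it does not depend on the generic padding.

By continuity, $\psi^\circ$ reduces to $\psi_x$ for every regular padding $x$. It follows that $\psi^\circ$ is bilinear, equivariant, and compatible with reordering or enlarging $x^\circ$.

*Step 3: standard relations.* A *standard* red relation has one of the following forms:

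- if $\chi\in\{\lambda,\mu,\nu\}$, it is $[y_1]+\dots+[y_m]$, with $3\le m\le n+1$ and triples generic subject to $\sum_i v_\chi(y_i)=0$;
- if $\chi=1$, it is $[y_1]-[y_2]$, with generic triples;
- otherwise it is $[y_1]$, with a generic triple.

Define standard blue relations likewise. The union of the supports of a red and a blue standard relation is admissible. In the first case it stays admissible if we add two triples $y',y''$ that are generic subject to
$$v_\chi(y')=v_\chi(y'')=v_\chi(y_1)+v_\chi(y_2).\tag{6}$$

To see this, note that the padded vectors span, since in each color the vectors of any one factor satisfy at most three imposed relations. Independence of the lines can be checked on one example. Put the two colors in complementary subspaces of $A$ and of $B$, of dimension about $n/2$. Within a color, one of these two factors is unconstrained, say $B$. Split the $A$-vectors into boundedly many independent sets, and give different sets independent $B$-vectors. The resulting lines are independent.

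*Step 4: short standard relations give zero.* Suppose $\rho$ and $\sigma$ are standard with at most three terms each. Let $A_{\rm red},A_{\rm blue},B_{\rm red},B_{\rm blue}$ be the spans of their vectors.

The subgroup fixing all the triples fixes $\psi^\circ(\rho,\sigma)$. This subgroup has no nonzero fixed vector in $C^*$, and it contains the special linear groups of complements to the spans. By (4), $\psi^\circ(\rho,\sigma)$ lies in the image of
$$(A_{\rm red}\oplus A_{\rm blue})\otimes(B_{\rm red}\oplus B_{\rm blue})\otimes N_1.\tag{7}$$

Consider the diagonalizable group generated by the simultaneous $\Theta$-rescalings and the cyclic shift of the red triples. Each of its elements is induced by an element of $G$ fixing the blue triples. It acts on $\rho$ by a character. This character does not occur in the trivial module, in $A_{\rm red}$, or in $B_{\rm red}$:

- In the trivial module it would require $\chi=1$. Then the shift negates $\rho$.
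- In $A_{\rm red}$ it would require $\chi=\lambda$. Then the shift fixes $\rho$. But $a_1+a_2+a_3=0$, so the shift fixes no nonzero vector of $A_{\rm red}$.
- The case of $B_{\rm red}$ is the same.

The analogous statements hold for blue. Each of the four summands of (7) is a tensor product of a red module, a blue module and $N_1$, and at least one of the two modules is of a type just listed. So the joint character of $(\rho,\sigma)$ occurs neither in (7) nor in its image. Thus $\psi^\circ(\rho,\sigma)=0$.

*Step 5: all standard relations give zero.* We use induction on the total number of terms. Suppose, say, that $\rho$ has $m\ge4$ terms. With $y'$ as in (6),
$$\rho=\big([y_1]+[y_2]-[y']\big)+\big([y']+[y_3]+\dots+[y_m]\big).$$
Up to rescaling a triple, both summands are standard and shorter than $\rho$. So $\psi^\circ(\rho,\sigma)$ vanishes modulo $E(y')$. It also vanishes modulo $E(y'')$. By the independence in Step 3, it is zero.

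Any $n+1$ generic red points support a standard relation after rescaling their triples, and the same holds for blue. This contradicts (5). ∎

### 5.4. Conclusion of the proof

By Proposition 19, $\mathcal R=0$ and $\Phi=\mathbb U/\widetilde U$. This system is nonzero, so the lift $\mathbb U\to\Pi$ of Lemma 13 is nonzero. By (4) and Schur's lemma, the lift has the form $u\mapsto u\otimes m$ with $0\ne m\in N_1$. Hence
$$\widetilde U(x)\otimes m\subseteq L(x)\otimes N_0.$$
So $\widetilde U\subseteq L$, which proves (2) and Theorem 7. ∎

## 6. Symmetric tensors of higher order

We turn to the third question. Let $V=\mathbb C^n$ and view $S^kV$ as a space of forms. A test for symmetric rank $R$ is a nonzero polynomial on $S^kV$ that vanishes on all sums of $R$ powers $a^k$.

**Theorem 20.** *For each $k\ge3$ there are $c_k,C_k>0$ such that the following holds for large $n$. Given a test of degree $D$ for symmetric rank $R\ge C_kn^{\lfloor k/2\rfloor}$, one can decompose generic sums of $r\le c_kR$ powers with probability one. The algorithm uses $\mathrm{poly}(n,D)$ evaluations, arithmetic operations and eigenvalue computations.*

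Rank $\Omega(n^{\lfloor k/2\rfloor})$ is attainable without a test [14], so the loss is a constant factor for every $R$.

*Proof.* Take $G=\mathrm{SL}(V)$, $X=\{a^k:a\neq0\}$, $\mathbb U=S^{k-1}V$ and $\ell(a^k)=\mathbb Ca^{k-1}$. Replace $u\otimes c$ by the product of forms. Lemmas 3 and 5 and Corollary 14 hold with the same proofs, and $U(x)$ is computed as in Algorithm 1.

Put $N=\dim\mathbb U$ and $c_k=1/(18k)$. For large $C_k$, Corollary 14 gives $t\le2c_kR$ and $\dim\beta\le2N/R$. Let $e$ be least with
$$\beta(a^k)\subseteq\mathcal B(a):=a^{k-1-e}S^eV.$$
The image of $\beta(a^k)$ in the quotient $S^e(V/\mathbb Ca)$ is nonzero and stable under $\mathrm{SL}(V/\mathbb Ca)$, so it is the whole quotient. Hence $\dim\mathcal B\le k\dim\beta\le2kN/R$. For large $C_k$, this forces $e<k-1-\lfloor k/2\rfloor$, and therefore
$$n\dim\mathcal B\le n^{e+1}\le n^{\lfloor k/2\rfloor}\le c_kR.$$

We now apply Lemma 6(2) twice. First, $t$ generic spaces $\mathcal B(a_i)$ are independent in $\mathbb U$. Second, the images of the spaces $\mathcal B(a_i)\otimes V$ are independent in $(\mathbb U\otimes V)/S^kV$, which is irreducible of dimension at least $nN/3$.

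Given $T=\sum_{i\le r}a_i^k$, compute the space $\mathcal K$ of forms whose first partial derivatives lie in $U(x)$. By the second independence statement, every form in $\mathcal K$ is a sum of $t$ forms, the $i$-th having its partials in $\mathcal B(a_i)$. Such a form is divisible by $a_i^{k-e}$. Thus, for generic $a_{r+1},\dots,a_t$,
$$\operatorname{span}(a_1^k,\dots,a_r^k)\subseteq\mathcal K\subseteq\sum_{i\le t}a_i^{k-e}S^eV.$$

The derivative $\partial_\xi$ maps $a^{k-e}S^eV$ into $\mathcal B(a)$, and it is injective there when $\xi(a)\ne0$. Take generic $\gamma,\eta\in V^*$. By the first independence statement, the pencil $\partial_\eta-z\partial_\gamma$ on $\mathcal K$ can lose rank only at the values $z=\eta(a_i)/\gamma(a_i)$. The values with $i\le r$ all occur. The others do not, because $\mathcal K$ does not depend on $a_{r+1},\dots,a_t$.

The kernel at the $i$-th value contains $a_i^k$ and lies in $a_i^{k-e}S^eV$. On this kernel, for any $\eta'$, the pencil $\partial_{\eta'}-z\partial_\gamma$ loses rank exactly at $z=\eta'(a_i)/\gamma(a_i)$. This recovers each $a_i$ up to scale. A linear system then gives the coefficients of their powers in $T$. ∎

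## 7. Discussion and outlook

For generic third-order tensors and algebraic algorithms, there is no asymptotic gap between counting the components and finding them. The result is an equivalence. We are not aware of an efficient test beyond rank $2n$, so it does not by itself enlarge the range in which decomposition is known to be tractable. Several **open questions** remain:

- Is there an efficient test for **rank $(2+\varepsilon)n$**? By Corollary 10, this is equivalent to beating the constant of [17] with a decomposition circuit.
- Can the reduction be made **robust to noise**, under a quantitative assumption on the test?
- Does it extend to small circuits of **exponential degree**?
- Can the constant in Theorem 20 be replaced by $1-\varepsilon$ at **every order**?

## Appendix A. Small representations

We use the notation $\Theta$ and $v_\chi$ of Section 5.3.

**Lemma A.1.** *Let $n$ be large.*

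1. *For $m\le2$, the subgroup of $G$ fixing $m$ generic triples acts trivially on every module of dimension less than $n-m$. Consequently, a nonzero module of that size for the stabilizer of $m$ generic points contains an eigenvector, whose eigenvalue is a character of $\Theta^m$.*
2. *Let $F$ be a $G_y$-module of dimension less than $\binom n2$. Let $f(z)\in F$ be a rational function of the triple $z$, equivariant under the subgroup fixing the triple $y$, with $f(\theta z)=\chi(\theta)f(z)$. Then $f(z)$ is a linear function of $v_\chi(z)$. In particular, the values of $f$ span at most $n$ dimensions.*

*Proof.* The subgroup in part 1 is a product of three copies of $\mathrm{SL}_{n-m}\ltimes\operatorname{Hom}(\mathbb C^{n-m},\mathbb C^m)$. Each copy is generated by the conjugates of $\mathrm{SL}_{n-m}$, which has no nontrivial module of dimension below $n-m$. The stabilizer of the points, modulo this subgroup, is the torus $\Theta^m$.

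In part 2, equivariance makes $f$ regular whenever no vector of $z$ lies on the corresponding line of $y$. The excluded set has codimension $n-1$, so $f$ is a polynomial. Its coordinates span an invariant space of polynomials of dimension at most $\dim F$.

Project this space to one multidegree. If the projection is nonzero, it contains a nonzero polynomial fixed by the unipotent radical. Such a polynomial is a function on the quotients of $A,B,C$ by the three lines of $y$. By irreducibility under $\mathrm{SL}_{n-1}^3$, the projection contains all polynomials of that multidegree on these quotients. In total degree at least two, they form a space of dimension at least $\binom n2$.

So $f$ has degree at most one. Its constant part and its three linear parts have the distinct characters $1,\lambda,\mu,\nu$, which gives the claim. ∎

**Lemma A.2.** *Let $n$ be large, and let $\Pi$ be a $G$-module of dimension $O(n^2)$. Suppose every central element $(\lambda I,\mu I,\nu I)$ with $\lambda\mu\nu=1$ acts on $\Pi$ by $\lambda\mu$. Let $E(y)\subseteq\Pi$ be an equivariant family of which $n+1$ generic members are independent. Then*
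$$\Pi=(\mathbb U\otimes N_1)\oplus(C^*\otimes N_2),\qquad E(y)=\ell(y)\otimes N_0,$$
*for trivial modules $N_0\subseteq N_1$ and $N_2$.*

*Proof.* By Weyl's dimension formula, the irreducible $\mathrm{SL}_n$-modules of dimension $O(n^2)$ are the trivial, standard and adjoint modules, the symmetric and exterior squares, and their duals; see also the tables in [21].

Let $V_1\otimes V_2\otimes V_3$ be a constituent of $\Pi$, on whose factors the centers act with degrees $d_1,d_2,d_3$ modulo $n$. The hypothesis gives $d_1=d_2=d_3+1$. One factor must be trivial, since otherwise the dimension is at least $n^3$. So the degrees are $(1,1,0)$ or $(0,0,-1)$. By the list and the dimension bound, the constituent is $A\otimes B$ or $C^*$.

Let $y=a\otimes b\otimes c$. The Lie algebra of $G_y$ contains the maps $u\mapsto\alpha(u)v$ on $A$ with $\alpha(a)=\alpha(v)=0$, and their analogues on $B$ and $C$.

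Suppose an element of $E(y)$ has a nonzero component in $C^*\otimes N_2$. Applying one of the maps on $C$ gives a nonzero element $\gamma\otimes m$ of $E(y)$. Every translate of $E(y)$ then meets the $n$-dimensional space $C^*\otimes m$ nontrivially, contradicting independence. So $E(y)\subseteq\mathbb U\otimes N_1$.

Suppose $E(y)\not\subseteq a\otimes B\otimes N_1$. Applying the maps on $A$, and then the stabilizer of $a$, gives $A\otimes w\subseteq E(y)$ for some nonzero $w\in B\otimes N_1$. Applying a map on $B$ if necessary, we may assume $w=b\otimes m$. Any $n+1$ spaces $A\otimes b_i\otimes m$ are dependent, which is again a contradiction. Hence $E(y)\subseteq a\otimes B\otimes N_1$, and by symmetry $E(y)\subseteq a\otimes b\otimes N_1$. Since $G$ is transitive on $X$, the resulting subspace $N_0\subseteq N_1$ does not depend on $y$. ∎
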